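# The Price of Additive Noise in Privacy-Conscious Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—Privacy-conscious design under PAC Privacy optimizes an algorithm for the Gaussian noise that will be added to its output. The bias-variance analysis behind it needs only that the noise has mean zero given the secret sample. We ask whether a sufficiently good algorithm makes the choice among such noises irrelevant.**

**For scalar outputs it does, up to constant factors in error and data. In dimension $d$ it does not, and we determine the price. With $C$ times more data, the best Gaussian design can still have mean-squared error $\sup_{k\ge1}(d^{1/k}/C)^{k-1}$ times that of the best design with conditionally zero-mean noise. This is the worst-case ratio up to a factor $d^{o(1)}$. For constant $C>1$ the ratio is $d\exp(-\Theta(\sqrt{\ln d}))$, and it is bounded exactly when $C=\Omega(\sqrt d)$. The lower bound holds for every algorithm and every centered additive noise, Gaussian or not. The upper bound is attained by bagging, followed by the standard Gaussian calibration.**

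## 1. Introduction

PAC Privacy [2] protects a secret random sample of a data pool by limiting the mutual information between the sample and the release. Its standard mechanism is automatic: measure how an algorithm's output varies over samples, and add Gaussian noise calibrated to that variation [2], [3].

Sridhar, Zhu and Devadas [1] observed that the resulting mean-squared error (MSE) is squared bias plus an amplified variance. They proposed *privacy-conscious design*, which tunes the algorithm to minimize this privatized error, and carried it out for ridge regression and gradient descent. Other work keeps the algorithm fixed and improves the noise [5], [6].

We ask whether the first kind of improvement subsumes the second. There is good reason to think it might. Gaussian calibration is wasteful when the output fluctuates in awkward ways, and a designer can try to remove those fluctuations by regularizing, rounding or averaging. A gap for one fixed algorithm therefore says little about privacy-conscious design. A real obstruction must be an estimation problem on which *every* accurate algorithm fluctuates awkwardly, even when it is given more data. We show that such problems exist and determine how bad they can be.

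**Contributions.**

1) We compare designs after optimizing both the algorithm and the noise. We determine the exact exponent of the worst-case loss from Gaussian noise as a function of the extra data allowed. It is piecewise linear, with infinitely many pieces (Theorem 2).
2) We prove the lower bound for all algorithms and all centered additive noises. Changing the shape of additive noise therefore cannot improve the exponent (Theorem 3).
3) We give a black-box design that attains the exponent. It becomes asymptotically lossless once the data factor is much larger than $\sqrt{d/B}$, where $B$ is the privacy budget (Theorem 4).
4) For scalar outputs, the setting of the analysis in [1], we show that Gaussian noise is optimal up to universal constants in error and data, uniformly in the budget (Theorem 5).

**Paper Organization.** Section 2 reviews PAC Privacy. Section 3 defines the comparison and states the main theorem. Sections 4 and 5 prove its lower and upper bounds. Section 6 discusses related work and Section 7 concludes. Deferred proofs are in the appendices.

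## 2. Preliminaries on PAC Privacy

A *pool* $U$ is a finite list of records. The secret $S$ is a *half-sample* of $U$: it contains each entry independently with probability $1/2$. A release $Y\in\mathbb R^d$ meets the budget $B$ if $\mathsf{MI}(S;Y)\le B$ for every fixed pool. Information is measured in nats. We assume $0<B\le1/4$, which includes the range of budgets used in the experiments of [1].

An *estimator* is a function of the multiset of sampled records. It does not see the rest of the pool. All maps are assumed measurable. We write $|\cdot|$ for the Euclidean norm, $\|F\|_q=(\mathbb E|F|^q)^{1/q}$, and

$$\mathsf{Var}(F)=\operatorname{tr}\operatorname{Cov}(F),\qquad \nu(F)=\operatorname{tr}\big(\operatorname{Cov}(F)^{1/2}\big).$$

**Theorem 1** (Noise Determination [2], [3], in the form stated in [4])**.** *Fix a pool and a deterministic estimator $f$, and let $\Sigma=\operatorname{Cov}(f(S))$. If $Z\sim\mathcal N\big(0,\frac{\nu(f(S))}{2B}\Sigma^{1/2}\big)$ is independent of $S$, then $f(S)+Z$ meets the budget $B$.*

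For any target $\theta$, this release has error

$$|\mathbb Ef(S)-\theta|^2+\mathsf{Var}(f(S))+\frac{\nu(f(S))^2}{2B}.\tag{1}$$

For $d=1$, this is the decomposition in Theorem 2 of [1].

We use two standard facts, proved in Appendix A.

**Lemma 1.**

*(a) $\nu(F)$ is the maximum of $\mathbb E\langle z,F\rangle$ over random vectors $z$ with $\mathbb Ez=0$ and $\mathbb Ezz^\top\preceq I_d$. A linear image of $F-\mathbb EF$ attains it. Moreover, $\nu$ is subadditive and $\nu(F)^2\le d\,\mathsf{Var}(F)$.*

*(b) If $D_{\mathsf{KL}}(\mathbb P\|\mathbb Q)\le B$, then every real $\Phi$ that is square-integrable under both laws satisfies*

$$|\mathbb E_{\mathbb P}\Phi-\mathbb E_{\mathbb Q}\Phi|\le\sqrt B\,\big(\|\Phi\|_{L^2(\mathbb P)}+\|\Phi\|_{L^2(\mathbb Q)}\big).$$

**Fourier expansion.** Let $\sigma_i=1$ if entry $i$ is sampled and $\sigma_i=-1$ otherwise. The characters $\chi_I(S)=\prod_{i\in I}\sigma_i$ are an orthonormal basis for functions of $S$. Note that $\chi_I(S)=1$ whenever $I\subseteq S$. Write $F^{=k}=\sum_{|I|=k}\hat F(I)\chi_I$, and define $F^{>k}$ similarly.

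Hypercontractivity [8, Ch. 9] gives, for real-valued $u$ and $1<p\le2\le q$,

$$\|u^{=k}\|_2\le(p-1)^{-k/2}\|u\|_p,\qquad \|u^{=k}\|_q\le(q-1)^{k/2}\|u^{=k}\|_2.\tag{2}$$

The second inequality extends to vector-valued $u$ by the triangle inequality in $L^{q/2}$.

## 3. Designing the Algorithm and the Noise

### 3.1. Three Classes of Designs

If $Y=g(S)+\Delta$ and $\Delta$ has mean zero given $S$, the error of $Y$ is the error of $g(S)$ plus $\mathbb E|\Delta|^2$. Neither normality nor independence is needed for this identity. This suggests three nested classes.

**Definition 1** (Designs)**.** *Each of the following must meet the budget $B$ on every pool.*

- *A **Gaussian design** is a deterministic estimator privatized by Theorem 1.*
- *An **additive design** releases $f(S)+Z$, where $f$ may use its own independent coins. Given the pool, $Z$ has mean zero and is independent of $S$ and of those coins. Its law may depend on the pool arbitrarily.*
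- *An **unbiased design** consists of an estimator $g$ and, for each pool $U$, a channel from $S$ to $Y$ with $\mathbb E[Y\mid U,S]=g(S)$.*

The word "unbiased" refers to the noise. The estimator $g$ may be as biased as the designer wishes.

**Remark.** *Some restriction on the use of the pool is necessary. PAC Privacy treats the pool as known to the adversary, so any function of the whole pool can be released with zero leakage. Definition 1 lets the pool shape the noise but not the conditional mean of the release.*

**A Concrete Example.** Fix $g$ and a pool. Let $\mu=\mathbb Eg(S)$ and $\beta=B/(|U|+1)$, and draw $\zeta\sim\mathrm{Bernoulli}(\beta)$ independently of $S$. The *erasure design* releases

$$Y=\mu+\frac\zeta\beta\,\big(g(S)-\mu\big).$$

It is unbiased, and $\mathsf{MI}(S;Y)\le\mathsf{MI}(S;Y\mid\zeta)\le\beta|U|\ln2\le B$. Its error is again squared bias plus an amplified variance:

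$$|\mu-\theta|^2+\frac{\mathsf{Var}(g(S))}\beta\le\frac{|U|+1}{B}\,\mathbb E|g(S)-\theta|^2.\tag{3}$$

Here the amplification depends on the size of the pool and not on the dimension.

### 3.2. The Price of Additive Noise

An *estimation problem* is a joint law of a population $P$ of records and a target $\theta\in\mathbb R^d$. A pool of *expected size* $N$ consists of a Poisson$(N)$ number of independent draws from $P$. The MSE of a design is $\mathbb E|Y-\theta|^2$, averaged over all randomness.

Let $\mathsf{OPT}_{\rm Gauss}(N)$, $\mathsf{OPT}_{\rm add}(N)$ and $\mathsf{OPT}_{\rm unb}(N)$ be the infima of the MSE over the three classes. The designer knows the problem, $N$ and $B$.

**Definition 2** (Price)**.** *For a data factor $C\ge1$, let*

$$G_{\rm Gauss}(d,C)=\sup\frac{\mathsf{OPT}_{\rm Gauss}(CN)}{\mathsf{OPT}_{\rm unb}(N)}.$$

*The supremum is over all $d$-dimensional problems and all $N$ for which the denominator is positive and finite. Define $G_{\rm add}$ in the same way, with $\mathsf{OPT}_{\rm add}(CN)$ in the numerator.*

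A target independent of the data gives ratio one, so $1\le G_{\rm add}\le G_{\rm Gauss}$.

**Theorem 2.** *Fix $B$, and let $G$ be either $G_{\rm Gauss}$ or $G_{\rm add}$. As $d\to\infty$:*

*(a) For each $\gamma\ge0$, $G(d,d^\gamma)=d^{\psi(\gamma)+o(1)}$, where*

$$\psi(\gamma)=\sup_{k\in\{1,2,\dots\}}(k-1)\Big(\frac1k-\gamma\Big).$$

*(b) For each constant $C>1$, $G(d,C)=d\exp(-\Theta(\sqrt{\ln d}))$.*

*(c) $G(d,C_d)$ is bounded if and only if $C_d=\Omega(\sqrt d)$. If $C_d/\sqrt d\to\infty$, it tends to $1$.*

TABLE 1. THE FIRST PIECES OF THE EXPONENT. THE PIECES ACCUMULATE AT $\psi(0)=1$.

| Data factor $C$ | Worst order $k$ | Price, up to $d^{o(1)}$ |
|---|---|---|
| at least $d^{1/2}$ | 1 | $1$ |
| $d^{1/6}$ to $d^{1/2}$ | 2 | $d^{1/2}/C$ |
| $d^{1/12}$ to $d^{1/6}$ | 3 | $d^{2/3}/C^2$ |
| $d^{1/20}$ to $d^{1/12}$ | 4 | $d^{3/4}/C^3$ |

In the lower bound, $k$ is the number of records that must be sampled together to obtain one measurement. In the upper bound, it is a Fourier degree. We deduce Theorem 2 in Section 5.3.

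## 4. Limits of Additive Noise

**Theorem 3.** *Let $k\ge2$ and $C\ge1$, and suppose that $t:=d^{1/k}/(22C)\ge50\ln(1/B)$. With $N=4kt$, there is a problem for which*

$$\mathsf{OPT}_{\rm unb}(N)\le\frac{10k}{t^{k-1}}\cdot\frac dB,\qquad \mathsf{OPT}_{\rm add}(CN)\ge\frac1{1200}\cdot\frac dB.$$

*Hence $G_{\rm add}(d,C)\ge t^{k-1}/(12000k)$.*

On this problem, releasing zero has MSE $d/B$. No additive design improves on ignoring the data by more than a constant factor.

### 4.1. Problem Setup

Let $M$ be a sufficiently large integer. Draw $\theta\sim\mathcal N(0,B^{-1}I_d)$. For each $k$-element set $I\subseteq[M]$, define a measurement

$$X_I=\theta+\xi_I,\qquad \xi_I\sim\mathcal N(0,I_d),$$

with all these Gaussians independent. We want a sample to reveal $X_I$ exactly when it contains every member of $I$. For $k=2$, this amounts to sampling vertices of a complete graph and observing measurements on the induced edges.

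Additive secret sharing [18] achieves this with ordinary records. Encode $X_I$ in $\mathbb R/\mathbb Z$ by a Borel injection. Choose shares $(w_{I,i})_{i\in I}$ uniformly, subject to their sum being this code, independently for each $I$. The record with *label* $i$ is $(i,(w_{I,i})_{I\ni i})$, and $P$ is uniform on the $M$ records.

Any $k-1$ shares of $X_I$ are independent uniform variables, whatever $X_I$ is. A sample with label set $L$ therefore determines $(X_I)_{I\subseteq L}$. Given its labels and these measurements, it is independent of $(\theta,\xi)$. The labels themselves are independent of $(\theta,\xi)$.

### 4.2. MSE Analysis of the Erasure Design

*Proof of the first bound in Theorem 3.* Let $g$ be the average of $(X_I)_{I\subseteq L}$ if $|L|\ge kt$, and zero otherwise. Given the labels, its MSE is $d/\binom{|L|}k\le dt^{-k}$ in the first case and $d/B$ in the second.

As $M\to\infty$, the law of $|L|$ tends to Poisson$(2kt)$. For that limit, the Chernoff bound on $\Pr[|L|<kt]$ is $e^{-(1-\ln2)kt}$. Thus $\Pr[|L|<kt]\le e^{-kt/4}$ for large $M$.

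We also have $\mathbb E(|U|+1)^2\le(N+2)^2$. By Equation (3) and Cauchy–Schwarz, the erasure design has MSE at most

$$\frac{N+2}B\Big(dt^{-k}+\frac dBe^{-kt/8}\Big).$$

The hypothesis gives $t\ge69$. Hence $t/16\ge\ln t$ and $t/16\ge\ln(1/B)$, so $e^{-kt/8}\le(B/t)^k\le Bt^{-k}$. The bound follows from $N+2\le5kt$. □

### 4.3. A Lower Bound for Every Additive Design

We use a tracing attack [10], [11] whose score has Fourier degree $k$. Every estimator correlates with this score. Because the score is spread over many orthogonal characters, a small amount of independent noise cannot hide the correlation.

*Proof of the second bound in Theorem 3.* For large $M$, with probability at least $1/2$ the pool has at most $2CN$ entries and no repeated label. Condition on any such list of labels $W$, and identify $S$ with a subset of $W$. The number of $k$-subsets of $W$ is

$$K=\binom{|W|}k\le(8eCt)^k<d.$$

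Let $Y=f(S)+Z$ be an additive design. Its conditional MSE is $r^2=\mathbb E|f(S)-\theta|^2+\mathbb E|Z|^2$, which we may assume finite. It suffices to prove $r^2\ge d/(600B)$. Define the score

$$z(S)=\sum_{I\subseteq W,\ |I|=k}\chi_I(S)\,\xi_I-B\theta.$$

**Step 1: every estimator correlates with the score.** Condition further on $S$, its records and the coins of $f$. Put $K_S=\binom{|S|}k$ and $\lambda=K_S+B$. The posterior of $\theta$ is $\mathcal N(m,\lambda^{-1}I_d)$, where $m=\lambda^{-1}\sum_{I\subseteq S}X_I$.

Since $\chi_I(S)=1$ for $I\subseteq S$, we have $z(S)=a+b$, where

$$a=\lambda(m-\theta),\qquad b=\sum_{I\not\subseteq S}\chi_I(S)\,\xi_I.$$

These are independent centered Gaussians with covariances $\lambda I_d$ and $(K-K_S)I_d$. Now

$$\Phi_0:=\langle f(S)-\theta,z(S)\rangle=\langle f(S)-m,a+b\rangle+\frac{|a|^2}\lambda+\frac{\langle a,b\rangle}\lambda.$$

The three terms have means $0$, $d$ and $0$. They are uncorrelated, by the symmetries $(a,b)\mapsto(-a,-b)$ and $b\mapsto-b$. Their variances sum to

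$$(K+B)|f(S)-m|^2+2d+\frac{d(K-K_S)}\lambda\le2(K+B)\Big(|f(S)-m|^2+\frac d\lambda\Big).$$

The last parenthesis is the conditional MSE of $f$, and $K+B\le d$. Removing the extra conditioning gives

$$\mathbb E\Phi_0=d,\qquad\|\Phi_0-d\|_2\le\sqrt{2d}\,r.\tag{4}$$

**Step 2: the score is small in every fixed direction.** Let $\Xi$ be the $d\times(K+1)$ matrix whose columns are the $\xi_I$ and $\sqrt B\,\theta$. Its entries are independent standard Gaussians. Its operator norm therefore exceeds $\sqrt d+\sqrt{K+1}+x$ with probability at most $e^{-x^2/2}$ [9].

The event $\mathcal E=\{\|\Xi\|_{\rm op}\le3\sqrt d\}$ thus fails with probability at most $e^{-d/2}$. This is at most $\min\{B,0.01\}$, because $d\ge(22t)^2$. On $\mathcal E$, orthonormality of the characters gives

$$\mathbb E_S\,z(S)z(S)^\top\preceq\Xi\Xi^\top\preceq9d\,I_d,\qquad|\mathbb E_Sz(S)|=B|\theta|\le3\sqrt{Bd}.\tag{5}$$

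**Step 3: compare with an independent sample.** Let $\mathbb P$ be the joint law of $(\theta,\xi,U,S,Y)$. Obtain $\mathbb Q$ by replacing $S$ with a fresh half-sample and leaving $Y$ unchanged. The budget holds on every pool, so $D_{\mathsf{KL}}(\mathbb P\|\mathbb Q)\le B$. Set

$$\Phi=\mathbf 1_{\mathcal E}\,\langle Y-\theta,z(S)\rangle.$$

Under $\mathbb P$, we have $\Phi=\mathbf 1_{\mathcal E}\Phi_0+\mathbf 1_{\mathcal E}\langle Z,z(S)\rangle$. Given $(\theta,\xi,U)$, the noise is centered and independent of $S$. The second summand therefore has mean zero, and its $L^2$ norm is at most $3\sqrt d\,r$ by (5). Using (4), and Cauchy–Schwarz on $\mathcal E^c$,

$$\mathbb E_{\mathbb P}\Phi\ge0.99d-\sqrt{2Bd}\,r,\qquad\|\Phi\|_{L^2(\mathbb P)}\le d+(\sqrt2+3)\sqrt d\,r.$$

Under $\mathbb Q$, the whole release is conditionally independent of $S$. Equation (5) gives

$$|\mathbb E_{\mathbb Q}\Phi|\le3\sqrt{Bd}\,r,\qquad\|\Phi\|_{L^2(\mathbb Q)}\le3\sqrt d\,r.$$

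Lemma 1(b) now yields $(0.99-\sqrt B)\,d\le(9+2\sqrt2)\sqrt{Bd}\,r$. Since $\sqrt B\le1/2$, we obtain $r^2\ge d/(600B)$. □

## 5. Gaussian Designs by Bagging

### 5.1. Problem Setup

We are given an unbiased design with estimator $g$, and a pool that is $C$ times larger than the one it expects. Define the *bagged estimator* [15]

$$f(S)=\mathbb E[g(T)\mid S],$$

where $T$ keeps each entry of $S$ independently with probability $1/C$. We privatize $f$ by Theorem 1. This construction treats $g$ as a black box and never uses the original noise.

For the analysis, fix the large pool $U$. Let $V\subseteq U$ contain each entry with probability $1/C$, independently of $S$, and put $T=S\cap V$. Then $T$ is a half-sample of $V$. Let $Y$ be the release of the given design on pool $V$ and sample $T$, and write

$$\mu=\mathbb EY=\mathbb Ef(S),\qquad v^2=\mathbb E|Y-\mu|^2.$$

The error of $Y$ is $|\mu-\theta|^2+v^2$, and we may assume $v<\infty$. If $U$ is a random pool of expected size $CN$, then $V$ is one of expected size $N$. It therefore suffices to compare errors for each fixed $U$ and $\theta$.

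### 5.2. Noise Required at Each Degree

Let $g_V$ be the restriction of $g$ to subsets of $V$. Then $\hat f(I)=\mathbb E_V[\mathbf 1_{I\subseteq V}\,\hat g_V(I)]$. By Cauchy–Schwarz,

$$|\hat f(I)|^2\le C^{-|I|}\,\mathbb E_V\big[\mathbf 1_{I\subseteq V}|\hat g_V(I)|^2\big].$$

Unbiasedness gives $\mathbb E_V\mathsf{Var}(g(T)\mid V)\le v^2$. Summing over $I$ and applying Lemma 1(a),

$$\mathsf{Var}(f(S))\le v^2/C,\qquad\nu(f^{>k})\le v\sqrt d\,C^{-(k+1)/2}.\tag{6}$$

This controls the high degrees. To control the low degrees, we use the fact that $Y$ carries little information about $T$.

**Lemma 2.** *Let $T$ be a half-sample of a fixed pool, and suppose $\mathsf{MI}(T;Y)\le B$. Let $z=z^{=k}$ be a vector-valued function of $T$ with $\mathbb Ezz^\top\preceq I_d$.*

*If $k=1$, then $\|\mathbb E[z\mid Y]\|_2\le\sqrt{2B}$. If $k\ge2$, then for all $H\ge1$ and $q\ge2$,*

$$\|\mathbb E[z\mid Y]\|_2\le40\sqrt{BH^{k-1}}+(q-1)^{k/2}\|z\|_2\,(B/H)^{1/2-1/q}.$$

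The proof is in Appendix B. The first term accounts for outcomes whose information density is at most $2H$, and it is dimension-free. The remaining outcomes have probability at most $B/H$.

**Lemma 3.** *The bagged estimator satisfies $\nu(f^{=1})\le v\sqrt{2B}$. For $k\ge2$, $H\ge1$ and $q\ge2$,*

$$\nu(f^{=k})\le v\left[40\sqrt{BH^{k-1}}+\sqrt d\,\Big(\frac{q-1}C\Big)^{k/2}\Big(\frac BH\Big)^{1/2-1/q}\right].\tag{7}$$

*Proof.* By Lemma 1(a), there is $z=z^{=k}$ with $\mathbb Ezz^\top\preceq I_d$ and $\nu(f^{=k})=\mathbb E\langle z(S),f(S)\rangle$. Put

$$z_V=\mathbb E[z(S)\mid V,T]=\sum_{I\subseteq V}\hat z(I)\chi_I.$$

For each $V$, we have $\mathbb E_Tz_Vz_V^\top\preceq I_d$. Also $\mathbb E_V\|z_V\|_2^2=C^{-k}\|z\|_2^2\le dC^{-k}$.

Since $\mathbb E[Y\mid V,T]=g(T)$,

$$\nu(f^{=k})=\mathbb E\langle z_V,g(T)-\mu\rangle=\mathbb E\langle z_V,Y-\mu\rangle\le v\,\big\|\mathbb E[z_V\mid V,Y]\big\|_2.$$

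Apply Lemma 2 for each $V$, and take the $L^2$ norm over $V$. □

### 5.3. Optimizing the Bound

Write $\ell=\ln(d/B)$ and $\Lambda(d,C)=\sup_{k\ge1}(d^{1/k}/C)^{k-1}$.

**Theorem 4.** *For every unbiased design, population and target, the bagged Gaussian design at expected pool size $CN$ has at most $\Gamma$ times the MSE of the given design at expected pool size $N$. One may take*

*(i) $\Gamma=\frac1C+\Big(1+\frac1C\sqrt{\frac d{2B}}\Big)^2$, for every $C\ge1$;*

*(ii) $\Gamma=O\big(\ell^2\Lambda(d,C/\ell)\big)$ with a universal constant, if $C\ge2\ell$;*

*(iii) $\Gamma=d\exp(-\Omega(\sqrt{\ln d}))$, for fixed $B$ and $C>1$ as $d\to\infty$.*

*Proof.* By (1) and (6), it suffices to find $\Gamma\ge1$ with $v^2/C+\nu(f)^2/(2B)\le\Gamma v^2$. For any $k_0$, subadditivity gives

$$\nu(f)\le\sum_{k=1}^{k_0}\nu(f^{=k})+\nu(f^{>k_0}).$$

(i) Take $k_0=1$. Lemma 3 and (6) give $\nu(f)\le v(\sqrt{2B}+\sqrt d/C)$.

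(ii) Take $k_0=\lceil\ell\rceil$. Since $C\ge2\ell>e$, Equation (6) gives $\nu(f^{>k_0})\le v\sqrt B$. For $2\le k\le k_0$, use (7) with

$$q=\ell+1,\qquad H=\max\{1,\ d^{1/k}\ell/C\}.$$

Then $d(\ell/C)^k\le H^k$. Also $H\le d$, so $(H/B)^{1/q}\le e$. Hence

$$\nu(f^{=k})\le43v\sqrt{BH^{k-1}}\le43v\sqrt{B\,\Lambda(d,C/\ell)}.$$

The last bound also holds for $k=1$, since $\Lambda\ge1$. Summing over $k$ proves (ii).

(iii) Take $k_0=\lfloor\sqrt{\ln d}/2\rfloor$, $H=\exp(\sqrt{\ln d})$ and $q=1+\sqrt C$. Then $\eta=1/2-1/q$ is a positive constant. Each degree up to $k_0$ contributes at most $v(40d^{1/4}+\sqrt d\,H^{-\eta})$. The higher degrees contribute at most $v\sqrt d\,C^{-(k_0+1)/2}$. The sum is $v\sqrt d\exp(-\Omega(\sqrt{\ln d}))$. □

*Proof of Theorem 2.* (a) We have $\Lambda(d,d^\gamma)=d^{\psi(\gamma)}$, and $\psi$ is continuous on $(0,\infty)$. Theorem 4(ii) thus gives the upper bound for $\gamma>0$, and Theorem 4(i) gives it for $\gamma=0$.

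For each fixed $k\ge2$ with $1/k>\gamma$, Theorem 3 applies for large $d$ and gives $G=\Omega(d^{(k-1)(1/k-\gamma)})$. The other values of $k$ are covered by $G\ge1$.

(b) The upper bound is Theorem 4(iii). For the lower bound, take $k=\lceil\sqrt{\ln d}\rceil$ in Theorem 3. Then $t\to\infty$, and

$$G\ge\frac{d^{1-1/k}}{12000k\,(22C)^{k-1}}=d\exp(-O(\sqrt{\ln d})).$$

(c) Theorem 4(i) gives both upper bounds. Conversely, suppose that $C_d/\sqrt d\to0$ along a subsequence. Theorem 3 with $k=2$ gives $G=\Omega(\sqrt d/C_d)\to\infty$ along it. □

### 5.4. Scalar Releases

Theorem 4(ii) loses logarithmic factors in $1/B$ even when $d=1$. For scalar outputs, a median removes them.

**Theorem 5.** *Let $C_0=1/(2-2^{2/3})<2.43$. Then $G_{\rm Gauss}(1,C_0)\le32$ at every budget.*

The proof is in Appendix C. For a single scalar release, minimizing the objective of [1] over all estimators is therefore within constant factors, in error and in data, of optimizing the estimator and the noise together.

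## 6. Related Work

**Noise under PAC Privacy.** Xiao and Devadas [2] introduced Gaussian calibration and formulated the problem of finding the best additive perturbation. Zhang and Vorobeychik [5] characterize when the Gaussian information bound is tight, and they optimize over noise distributions. Ertan et al. [6] calibrate a Gaussian channel to the exact information of a binary output. These calibration results concern a given algorithm, while [1] tunes the algorithm for a given calibration. Theorem 3 applies to every combination of an algorithm with centered additive noise, including noise calibrated to the exact mutual information.

**Unbiased mechanisms under differential privacy.** The closest analogue we know is due to Nikolov and Tang [7]. They prove that correlated Gaussian noise is nearly optimal among unbiased mechanisms for the empirical mean under concentrated differential privacy. The quantity $\operatorname{tr}\Sigma^{1/2}$ is central to their analysis. They also describe a mechanism that usually returns a hard-coded answer and restores unbiasedness on a rare event, which is the idea behind our erasure design. The degree-one case of Lemma 3 is a PAC Privacy counterpart of their optimality result. Our gap comes from higher degrees, which do not arise for linear statistics.

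**Information lower bounds.** PAC Privacy under subsampling is closely related to conditional mutual information [12]. Attias et al. [13] lower-bound that quantity for stochastic convex optimization. Feldman, Lyu and Talwar [14] prove memorization lower bounds for mean estimation, selection and principal component analysis. These bounds concern algorithms that see only the sample, whereas our lower bound must also handle noise that knows the pool. Our attack follows the fingerprinting and tracing method [10], [11], with a score of degree $k$ in place of a linear one. The mean in Equation (4) is the identity underlying the van Trees inequality [19].

**Bagging and hypercontractivity.** It is classical that bagging damps the nonlinear terms of an estimator [15], [16], and Equation (6) is a form of this fact. Lemma 2 builds on the level-$k$ inequalities originating with Kahn, Kalai and Linial [17], [8]. We apply that argument separately at each scale of the information density. This gives $H^{k-1}$ rather than $H^k$, which is what makes the upper and lower exponents agree.

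## 7. Conclusions

For scalar releases, redesigning the algorithm is a substitute for redesigning the noise, up to constants. In dimension $d$, the substitution costs a factor $\Theta(\sqrt d)$ in data in the worst case. With less data, the loss in error follows the exponent $\psi$. Arbitrary centered additive noise has the same worst-case exponent as Gaussian noise.

These results concern the MSE of a single release without post-processing. The hard problems are synthetic, their constants are large, and the erasure design that solves them has heavy tails. It would be useful to know whether practical learning problems have unavoidable fluctuations of high degree. We also leave open the logarithmic factors in Theorem 4, and whether Gaussian designs match additive designs on every individual problem at a constant cost in data.

## References

[1] M. Sridhar, X. Zhu, and S. Devadas, "Privacy-conscious algorithm design via PAC Privacy," in *S&P*, 2026.

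[2] H. Xiao and S. Devadas, "PAC Privacy: Automatic privacy measurement and control of data processing," in *CRYPTO*, 2023.

[3] M. Sridhar, H. Xiao, and S. Devadas, "PAC-private algorithms," in *S&P*, 2025.

[4] X. Zhu, M. Sridhar, and S. Devadas, "Private prediction via PAC Privacy," arXiv:2601.14033, 2026.

[5] T. Zhang and Y. Vorobeychik, "Breaking the Gaussian barrier: Residual-PAC Privacy for automatic privatization," arXiv:2506.06530, 2025.

[6] M. B. Ertan, X. Zhu, P. H. Nguyen, M. van Dijk, and S. Devadas, "PACZero: PAC-private fine-tuning of language models via sign quantization," arXiv:2605.06505, 2026.

[7] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," arXiv:2301.13850, 2023.

[8] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[9] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

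[10] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *STOC*, 2014.

[11] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *FOCS*, 2015.

[12] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," in *COLT*, 2020.

[13] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy, "Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing," in *ICML*, 2024.

[14] V. Feldman, X. Lyu, and K. Talwar, "Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities," arXiv:2612.46744, 2026.

[15] L. Breiman, "Bagging predictors," *Machine Learning*, vol. 24, 1996.

[16] J. H. Friedman and P. Hall, "On bagging and nonlinear estimation," *J. Stat. Plan. Inference*, vol. 137, 2007.

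[17] J. Kahn, G. Kalai, and N. Linial, "The influence of variables on Boolean functions," in *FOCS*, 1988.

[18] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," in *CRYPTO*, 1988.

[19] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

## Appendix A. Proof of Lemma 1

*Proof.* (a) Let $\Sigma=\operatorname{Cov}(F)$ have orthonormal eigenvectors $u_i$ and eigenvalues $\lambda_i$. For admissible $z$,

$$\mathbb E\langle z,F\rangle=\sum_i\operatorname{Cov}\big(\langle u_i,z\rangle,\langle u_i,F\rangle\big)\le\sum_i\sqrt{\lambda_i}.$$

Equality holds for $z=(\Sigma^\dagger)^{1/2}(F-\mathbb EF)$, where $\Sigma^\dagger$ is the pseudoinverse. A maximum of linear functionals is subadditive. Finally, $(\sum_i\sqrt{\lambda_i})^2\le d\sum_i\lambda_i$.

(b) Let $p$ and $q$ be densities of the two laws. The difference of the means is $\int\Phi\,(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)$. Apply Cauchy–Schwarz, the triangle inequality, and the standard bound $\int(\sqrt p-\sqrt q)^2\le D_{\mathsf{KL}}(\mathbb P\|\mathbb Q)$. □

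## Appendix B. Proof of Lemma 2

*Proof.* Fix an outcome $y$, and let $h=h_y$ be the density of $T$ given $Y=y$ with respect to the uniform law. Below, $\mathbb E_T$ and norms of functions of $T$ refer to the uniform law. Put

$$\varphi(x)=x\ln x-x+1\ge0,\qquad D_y=\mathbb E_T\varphi(h).$$

Then $\mathbb ED_Y=\mathsf{MI}(T;Y)\le B$ and $\mathbb E[z\mid Y=y]=\mathbb E_T[z(h-1)]$.

For each unit vector $a$, the function $\langle a,z\rangle$ is homogeneous of degree $k$ and has $L^2$ norm at most one. Thus every real function $u$ satisfies

$$|\mathbb E_T[zu]|\le\|u^{=k}\|_2.\tag{8}$$

Suppose first that $k=1$. Then $\|h^{=1}\|_2^2=\sum_i\mathbb E[\sigma_i\mid Y=y]^2\le2D_y$, by Pinsker's inequality and superadditivity of divergence from a product law. Averaging over $Y$ proves the claim.

Now let $k\ge2$. We use the elementary bounds

$$\varphi(x)\ge\frac{(x-1)^2}{2e^2}\quad(0\le x\le e^2),\qquad\varphi(x)\ge\frac{x\ln x}2\quad(x\ge e^2).\tag{9}$$

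The first follows from $\varphi''\ge e^{-2}$ on that range, and the second from $\ln x-1\ge(\ln x)/2$. We split $h-1$ according to the size of $h$.

**Small values.** By (8) and (9), the function $(h-1)\mathbf 1_{h\le e^2}$ contributes at most $e\sqrt{2D_y}$ to $|\mathbb E[z\mid Y=y]|$.

**Intermediate values.** Let $L$ range over those of $H,H/2,H/4,\dots$ that exceed $1$. The sets

$$A_L=\{\max(e^2,e^L)<h\le e^{2L}\}$$

partition $\{e^2<h\le e^{2H}\}$. Put $u_L=(h-1)\mathbf 1_{A_L}$ and $m_L=\mathbb E_T[h\mathbf 1_{A_L}]$. By (9), $m_L\le\min\{1,2D_y/L\}$.

Take $p=1+1/L\le2$. On $A_L$ we have $0\le u_L\le h$ and $h^{1/L}\le e^2$. Hence $\|u_L\|_p^p\le e^2m_L$, and so $\|u_L\|_p\le e^2\sqrt{m_L}$. Equations (8) and (2) give

$$|\mathbb E_T[zu_L]|\le L^{k/2}e^2\sqrt{m_L}\le e^2\sqrt{2D_y}\,L^{(k-1)/2}.$$

Since $k\ge2$, the sum over $L$ is geometric with ratio at most $2^{-1/2}$. The small and intermediate values together contribute at most

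$$\Big(e\sqrt2+\frac{e^2\sqrt2}{1-2^{-1/2}}\Big)\sqrt{D_yH^{k-1}}\le40\sqrt{D_yH^{k-1}}.$$

The $L^2$ norm of this quantity over $Y$ is at most $40\sqrt{BH^{k-1}}$.

**Large values.** Let $A$ be the event $\{h_Y(T)>e^{2H}\}$ under the joint law of $(T,Y)$. On $A$ we have $\varphi(h)\ge Hh$, so $\Pr[A]\le B/H$. This range contributes at most $\mathbb E[\,|z|\mathbf 1_A\mid Y=y]$.

By Jensen's inequality, Hölder's inequality and (2), the $L^2$ norm of this contribution over $Y$ is at most

$$\|z\mathbf 1_A\|_2\le\|z\|_q\Pr[A]^{1/2-1/q}\le(q-1)^{k/2}\|z\|_2\,(B/H)^{1/2-1/q}.$$

The triangle inequality completes the proof. □

## Appendix C. Proof of Theorem 5

*Proof.* Fix an unbiased design with scalar estimator $g$, a pool $U$ and a target $\theta$. Let $s=1-2^{-1/3}$, so that $2s=1/C_0$.

**The estimator.** Let $T_1,T_2,T_3$ be independent samples of $U$ with inclusion probability $s$. Their union $S$ is a half-sample, because $(1-s)^3=1/2$. Given $S$, its entries are independently assigned to nonempty subsets of the three samples, by a rule that does not depend on $U$. Hence

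$$f(S)=\mathbb E[J\mid S],\qquad J=\operatorname{median}\big(g(T_1),g(T_2),g(T_3)\big),$$

is an estimator.

**Privacy bounds the absolute deviation.** Let $V$ be a sample of $U$ with inclusion probability $2s$. Given $V$, let $T$ and $T'$ be independent half-samples of it. Let $Y$ be the given design's release on $(V,T)$, and put $R=\mathbb E(Y-\theta)^2$.

For fixed $V$, let $\mu_V=\mathbb E[Y\mid V]$. Apply Lemma 1(b) to the joint and product laws of $(T,Y)$, with $\Phi=\operatorname{sign}(g(T)-\mu_V)\,(Y-\mu_V)$. This gives

$$\mathbb E\big[\,|g(T)-\mu_V|\ \big|\ V\big]\le2\sqrt{B\,\mathsf{Var}(Y\mid V)}.$$

Averaging over $V$, we obtain $\mathbb E|g(T)-g(T')|\le4\sqrt{BR}$.

For each entry, its membership indicators in $T$ and $T'$ have mean $s$ and correlation $\rho=(s/2-s^2)/(s-s^2)=1-2^{-2/3}$. These pairs are independent across entries. Expanding any $\{0,1\}$-valued function $u$ in the $s$-biased Fourier basis gives

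$$\mathbb E|u(T)-u(T')|=2\sum_I(1-\rho^{|I|})\,\hat u(I)^2\ge(1-\rho)\,\mathbb E|u(T_1)-u(T_2)|.$$

Take $u=\mathbf 1_{g>x}$ and integrate over $x$. With $\mu=\mathbb Eg(T_1)$, this yields

$$\delta:=\mathbb E|g(T_1)-\mu|\le\mathbb E|g(T_1)-g(T_2)|\le2^{2/3}\cdot4\sqrt{BR}.$$

**The median turns this into a variance bound.** Write $x_i=g(T_i)-\mu$. At least two of the $x_i$ lie on the same side of zero as their median and are at least as far from zero. Therefore

$$(J-\mu)^2\le\sum_{i<j}\big(x_i^+x_j^++x_i^-x_j^-\big).$$

The $x_i$ are independent, and $\mathbb Ex_i^+=\mathbb Ex_i^-=\delta/2$. Thus $\mathsf{Var}(f(S))\le\mathbb E(J-\mu)^2\le\frac32\delta^2$.

Similarly, $(J-\theta)^2\le\frac12\sum_i(g(T_i)-\theta)^2$. Since $\mathbb E(g(T_i)-\theta)^2\le R$ by unbiasedness, $\mathbb E(f(S)-\theta)^2\le\frac32R$.

By Equation (1), the Gaussian design built on $f$ has error at most

$$\frac32R+\frac{3\delta^2}{4B}\le\Big(\frac32+12\cdot2^{4/3}\Big)R\le32R.$$

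If $U$ is a random pool of expected size $C_0N$, then $V$ is one of expected size $N$. Averaging over the pool and the problem proves the theorem. □
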